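\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,total={6in,8.5in}]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\gap}{gap}

\title{A maximum principle for the spectral gap of Langevin dynamics
with reversible Stratonovich perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Louis, Pavliotis and Vilmart recently obtained explicit convergence rates for
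overdamped Langevin dynamics with a Gaussian target and a reversible
Stratonovich perturbation. We give a short proof of their theorem that treats
all dimensions at once. One application of the maximum principle shows that no
eigenfunction of higher degree relaxes more slowly than the slowest quadratic
one, and the problem reduces to a $2\times2$ matrix. The argument gives the
exact spectral gap of their sampler at every perturbation strength. It also
shows that their two dimensional constant $3-\sqrt5$ is sharp and extends it to
all dimensions.
\end{abstract}

\section{Introduction}

A common way to sample a density $\pi\propto e^{-V}$ on $\R^d$ is to run the
overdamped Langevin dynamics
$d\bX_t=-\nabla V(\bX_t)\,dt+\sqrt2\,d\mathbf W_t$, where $\mathbf W_t$ is a
standard Wiener process in $\R^d$. The law $\pi_t$ of $\bX_t$ approaches $\pi$ at
a rate set by the spectral gap of the generator. Throughout, the target is
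Gaussian: $V(\bx)=\frac12\bx^TS\bx$ with $S$ symmetric positive definite. The gap
is then the least eigenvalue of $S$, so a single flat direction makes the sampler
slow.

One remedy is to mix flat and steep directions along the vector field
$J\nabla V$, with $J$ skew-symmetric, whose flow preserves $\pi$. Used as a drift,
this field gives the nonreversible samplers of \cite{HHS,LNP}. Abdulle, Pavliotis
and Vilmart \cite{APV} instead drive it by a scalar Wiener process $\beta_t$
independent of $\mathbf W_t$, which keeps the process reversible:
\begin{equation}\label{sde}
 d\bX_t=-S\bX_t\,dt+\sqrt2\,JS\bX_t\circ d\beta_t+\sqrt2\,d\mathbf W_t .
\end{equation}
Louis, Pavliotis and Vilmart \cite{LPV} constructed a matrix $J$ for which the
gain can be quantified. Their main task is to control polynomials of every degree,
since the solution of \eqref{sde} is not a Gaussian process.

\subsection*{Contribution of this paper}

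We give a short, self-contained proof of the main theorem of \cite{LPV}, in the
following form. Let $s_1\ge\dots\ge s_d>0$ be the eigenvalues of $S$, and set
\begin{equation}\label{gmin}
 i'=d+1-i,\qquad
 \sigma_i=\begin{cases}s_i+s_{i'},& i\ne i',\\ s_i,& i=i',\end{cases}
 \qquad \gamma_{\min}=\min_{1\le i\le d}\sigma_i .
\end{equation}
The case $i=i'$ arises only for the middle index in odd dimension.

\begin{theorem}[Explicit convergence rate]\label{main}
For any symmetric positive definite $S\in\R^{d\times d}$, let $J$ be the
skew-symmetric matrix constructed in \eqref{J} below, with $\delta=\sqrt{s_1}$.
Then \eqref{sde} has spectral gap at least $\gamma_d=(3-\sqrt5)\,\gamma_{\min}$,
and for every initial density $\pi_0\in L^2(\pi^{-1})$ and all $t\ge0$,
\[
 \norm{\pi_t-\pi}_{L^2(\pi^{-1})}\le e^{-\gamma_dt}\,\norm{\pi_0-\pi}_{L^2(\pi^{-1})}.
\]
For $S=\operatorname{diag}(1,\lambda)$ with $0<\lambda\le1$, the construction gives
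$J=\lambda^{-1/2}\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, and
the rate is at least $3-\sqrt5$.
\end{theorem}

We also recover the detailed statements \cite[Theorems 2--4]{LPV} that the main
theorem summarizes. Everything rests on one observation. The slowest quadratic mode
is a positive definite form $q$, up to an additive constant in dimension two, and
such forms can be added over coordinate planes in general. Multiplying $q$ by a
power of $V$ then gives a positive supersolution in every higher degree.

\subsection*{Notation}

We write $\pi(f)=\int f\,d\pi$ and $\inner fg=\pi(fg)$. The space of real
polynomials on $\R^d$ of degree at most $k$ is $\cP^k$, and $|\cdot|$ is the
Euclidean norm. The semigroup of \eqref{sde} is
$P_tf(\bx)=\mathbb E[f(\bX_t)\mid\bX_0=\bx]$, and its generator is
\[
 \cR=\Delta-S\bx\cdot\nabla+(JS\bx\cdot\nabla)^2 .
\]
The bottom of the spectrum of $-\cR$ on the mean zero functions in $L^2(\pi)$ is
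denoted by $\gap(J)$.

\subsection*{Outline}

Section~\ref{earlier} reviews earlier work and the ideas we borrow.
Section~\ref{results} states the detailed results, Section~\ref{proofs} contains
the whole proof, and Section~\ref{concl} concludes.

\section{Earlier results and related methods}\label{earlier}

\subsection{Nonreversible and reversible perturbations}

For the drift perturbation, Leli\`evre, Nier and Pavliotis \cite{LNP} showed that
the best asymptotic rate is $\operatorname{Tr}(S)/d$. For the Stratonovich
perturbation, it is proved in \cite{APV} that the gap never decreases, with no
estimate of the gain.

The only earlier proof that we know of the quantitative result is the one in
\cite{LPV}, which consists of two arguments. In dimension two, the even moments
satisfy a family of tridiagonal systems. These are symmetrized, rescaled and
estimated by Gershgorin's theorem, with different weights for low and high degrees.
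In general even dimension, each Wiener chaos is split into the kernel of
$JS\bx\cdot\nabla$ and its orthogonal complement. The kernel is described and
treated by averaging over rotations, the spectrum of the perturbation is computed
on the complement, and the cross terms are absorbed by taking the perturbation
large. Lemma~\ref{mp} below replaces both arguments.

\subsection{Reduction to low degree and positive supersolutions}

The matrix \eqref{J} is taken from \cite{LPV}. Our Lemma~\ref{low} is their
computation of the first two moments \cite[Sections 4.1--4.2]{LPV}, redone in
normalized coordinates. Passing from a polynomial eigenfunction to its leading
term is standard for Ornstein--Uhlenbeck operators \cite{MPP}, and the same
triangular structure appears in \cite[Section 4.3]{LPV}.

Bounding eigenvalues by means of a positive supersolution is the method of Barta
\cite{Barta} and of Protter and Weinberger \cite{PW}. We apply it to the generator
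of \eqref{sde} without its additive noise. Linear equations of this kind are
studied in the theory of stabilization by noise \cite{ACW}, and the action of their
generators on homogeneous functions underlies the theory of moment Lyapunov
exponents \cite{AOP}.

That a spectral gap is attained in low degree is known for other models. Arnold,
Schmeiser and Signorello \cite{ASS} show that degree one dominates for
Fokker--Planck equations with linear drift and constant diffusion. Closest in
spirit is the work of Caputo, Quattropani and Sau \cite{CQS}, who use a dual
process to show that degree two suffices for stochastic exchange models. We use
none of these results in the proof. What we add is the comparison function in
Lemma~\ref{mp} and its application to \eqref{sde}.

\section{Exact spectral gap}\label{results}

\subsection{Sharp rate in dimension two}

The first result contains \cite[Theorem 2]{LPV}.

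\begin{theorem}\label{two}
Let $\lambda>0$, $S=\operatorname{diag}(1,\lambda)$ and
$J=\lambda^{-1/2}\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. Then
\[
 \gap(J)=\min\Big\{2,\;3+\lambda-\sqrt{(1-\lambda)^2+4}\Big\}>3-\sqrt5,
\]
and $\gap(J)\to3-\sqrt5$ as $\lambda\to0$.
\end{theorem}

\subsection{Pairwise matching in any dimension}

We recall \cite[Algorithm 1]{LPV}, with a strength parameter $\delta>0$. First
compute orthonormal eigenvectors $\bv_1,\dots,\bv_d$ of $S$, with
$S\bv_i=s_i\bv_i$. Then return
\begin{equation}\label{J}
 J_\delta=\delta\sum_{i<i'}\frac{\bv_i\bv_{i'}^T-\bv_{i'}\bv_i^T}{\sqrt{s_is_{i'}}},
\end{equation}
where the sum runs over $i=1,\dots,\lfloor d/2\rfloor$. In \cite{LPV} the dimension
is even and our $\delta$ is written $\hat\delta$. For odd $d$, we leave the middle
direction unmatched. For $1\le i\le d$, define
\begin{equation}\label{rates}
 \nu_i=\begin{cases}s_i+\delta^2,& i\ne i',\\ s_i,& i=i',\end{cases}
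 \qquad
 \mu_i=s_i+s_{i'}+2\delta^2-\sqrt{(s_i-s_{i'})^2+4\delta^4}.
\end{equation}

\begin{theorem}\label{exact}
For all $d\ge1$ and $\delta>0$, we have
$\displaystyle\gap(J_\delta)=\min_{1\le i\le d}\min\{\nu_i,\mu_i\}$.
\end{theorem}

\begin{theorem}\label{bounds}
We have $\gap(J_\delta)\to\gamma_{\min}$ as $\delta\to\infty$. Moreover, if
$\delta^2\ge s_1$, then
\[
 (3-\sqrt5)\,\gamma_{\min}\le\gap(J_\delta)\le\gamma_{\min}.
\]
\end{theorem}

\begin{remark}
For even $d$, the limit is \cite[Theorem 3]{LPV}. Under the normalization
$s_1\le1$, \cite[Theorem 4]{LPV} gives the lower bound $\gamma_{\min}/2$ provided that
\[
 \delta^2\ge\max\Big\{1,\;
 \frac{\gamma_{\min}^2+16s_1^2-4\gamma_{\min}s_d}{4\gamma_{\min}s_d}\Big\}.
\]
This hypothesis implies $\delta^2\ge s_1$, and $3-\sqrt5>1/2$, so
Theorem~\ref{bounds} contains that result. It also shows that $\delta=1$ is already
enough, as was expected in \cite[Section 5.5]{LPV}.
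\end{remark}

\section{Proof in every dimension: a maximum principle}\label{proofs}

Fix $J=J_\delta$. We work in the coordinates $y_i=\sqrt{s_i}\,\bv_i^T\bx$ and write
$\partial_i=\partial/\partial y_i$. Then $\pi$ is the standard Gaussian measure,
$JS\bx\cdot\nabla=\delta\cA$, and
\begin{equation}\label{split}
 \cR=\sum_is_i\partial_i^2+\cG,\qquad
 \cG=\delta^2\cA^2-\sum_is_iy_i\partial_i,\qquad
 \cA=\sum_{i<i'}(y_{i'}\partial_i-y_i\partial_{i'}).
\end{equation}
The vector field $\cA$ generates rotations, so it annihilates functions of $|\by|$
and is antisymmetric in $L^2(\pi)$.

\subsection{Reduction to polynomial eigenfunctions}

The first lemma is standard.

\begin{lemma}\label{basis}
The space $L^2(\pi)$ has an orthonormal basis of polynomials $f_0=1,f_1,f_2,\dots$
with $\cR f_j=-\theta_jf_j$, and $\gap(J)=\inf_{j\ge1}\theta_j$. With
$\gamma=\gap(J)$, every $\phi\in L^2(\pi)$ and every initial density
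$\pi_0\in L^2(\pi^{-1})$ satisfy
\begin{align*}
 \norm{P_t\phi-\pi(\phi)}_{L^2(\pi)}&\le e^{-\gamma t}\norm{\phi-\pi(\phi)}_{L^2(\pi)},\\
 \norm{\pi_t-\pi}_{L^2(\pi^{-1})}&\le e^{-\gamma t}\norm{\pi_0-\pi}_{L^2(\pi^{-1})}.
\end{align*}
\end{lemma}

\begin{proof}
For polynomials $f,g$, integration by parts gives
$-\inner f{\cR g}=\sum_is_i\inner{\partial_if}{\partial_ig}+\delta^2\inner{\cA f}{\cA g}$.
So $\cR$ is symmetric. It preserves each $\cP^k$, hence also the orthogonal
complement of $\cP^{k-1}$ in $\cP^k$. Diagonalizing it on these finite dimensional
spaces gives the basis, since polynomials are dense in $L^2(\pi)$.

Equation \eqref{sde} has affine coefficients, so all moments of a solution started
at a point are bounded on finite time intervals. It\^o's formula therefore gives
$P_tf_j=e^{-\theta_jt}f_j$. In particular $\pi(P_tf)=\pi(f)$ for polynomials $f$.
A Gaussian law is determined by its moments, so $\pi$ is invariant, and $P_t$ is a
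contraction of $L^2(\pi)$ by Jensen's inequality. Being diagonal in the basis
$(f_j)$, it is self-adjoint. The formula for the gap and the first estimate follow
from Parseval's identity. Self-adjointness also gives $\pi_t/\pi=P_t(\pi_0/\pi)$,
so the second estimate is the first with $\phi=\pi_0/\pi$.
\end{proof}

\subsection{Degrees one and two}

\begin{lemma}\label{low}
We have $\cG y_i=-\nu_iy_i$ for every $i$. For every $i\le i'$, there is a
combination $q_i$ of $y_i^2$ and $y_{i'}^2$ with strictly positive coefficients
such that $\cG q_i=-\mu_iq_i$.
\end{lemma}

\begin{proof}
If $i=i'$, then $\cA y_i=0$ and $\mu_i=2s_i$, and both claims hold with $q_i=y_i^2$.
If $i\ne i'$, then $\cA^2y_i=-y_i$ and $\cA^2y_i^2=2(y_{i'}^2-y_i^2)$. The first
identity gives $\cG y_i=-\nu_iy_i$. By the second, $-\cG$ acts on the span of
$y_i^2,y_{i'}^2$ through the matrix
\[
 2\begin{pmatrix}s_i+\delta^2&-\delta^2\\-\delta^2&s_{i'}+\delta^2\end{pmatrix}.
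\]
Its smaller eigenvalue is $\mu_i$, with the positive eigenvector
$\big(2\delta^2,\;s_i-s_{i'}+\sqrt{(s_i-s_{i'})^2+4\delta^4}\,\big)$.
\end{proof}

Set $q=\sum_{i\le i'}q_i$ and $\mu=\min_i\mu_i$. By Lemma~\ref{low},
\begin{equation}\label{super}
 q>0\quad\text{and}\quad\cG q\le-\mu q\qquad\text{on }\R^d\setminus\{0\}.
\end{equation}

\subsection{Higher degrees}

\begin{lemma}\label{mp}
Let $p\ne0$ be a real homogeneous polynomial of degree $k\ge2$ with
$\cG p=-\theta p$. Then $\theta\ge\mu$.
\end{lemma}

\begin{proof}
On $\R^d\setminus\{0\}$, consider the smooth positive function $w=|\by|^{k-2}q$.
Since $\cA|\by|=0$ and $k\ge2$, \eqref{super} gives
\[
 \cG w=|\by|^{k-2}\,\cG q-(k-2)\,|\by|^{k-4}\,q\sum_is_iy_i^2\le-\mu w .
\]
The ratio $p/w$ is continuous and homogeneous of degree zero, so it attains its
maximum $c$ at a point $\by_*$ of the unit sphere. Replacing $p$ by $-p$ if
necessary, we may assume $c>0$. The function $u=cw-p$ is nonnegative and vanishes
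at $\by_*$, so its gradient is zero and its Hessian is positive semidefinite
there. Hence $\cG u(\by_*)=\delta^2\cA^2u(\by_*)\ge0$, and
\[
 0\le\cG u(\by_*)\le-\mu\,c\,w(\by_*)+\theta\,p(\by_*)=(\theta-\mu)\,c\,w(\by_*).
\]
As $c\,w(\by_*)>0$, we conclude that $\theta\ge\mu$.
\end{proof}

\subsection{Proof of the main results}

\begin{proof}[Proof of Theorem~\ref{exact}]
Let $j\ge1$, and let $p$ be the leading homogeneous part of $f_j$, of degree
$k\ge1$. In \eqref{split}, the operator $\cG$ preserves the homogeneous polynomials
of each degree, while $\sum_is_i\partial_i^2$ lowers the degree. Comparing terms of
degree $k$ in $\cR f_j=-\theta_jf_j$ gives $\cG p=-\theta_jp$. If $k=1$, then
$\theta_j$ is one of the $\nu_i$ by Lemma~\ref{low}. If $k\ge2$, then
$\theta_j\ge\mu$ by Lemma~\ref{mp}. By Lemma~\ref{basis}, this proves the lower
bound.

Conversely, $\cR y_i=-\nu_iy_i$. Also $\cR q_i+\mu_iq_i$ is constant, and the
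constant is $\mu_i\pi(q_i)$ because $\pi(\cR q_i)=0$. Thus $y_i$ and
$q_i-\pi(q_i)$ are mean zero eigenfunctions of $-\cR$, with eigenvalues $\nu_i$ and
$\mu_i=\mu_{i'}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{bounds}]
By Theorem~\ref{exact}, it suffices to compare $\min\{\nu_i,\mu_i\}$ with
$\sigma_i$ for each $i$. They are equal if $i=i'$. Otherwise, with
$r=|s_i-s_{i'}|$,
\[
 0\le\sigma_i-\mu_i=\sqrt{r^2+4\delta^4}-2\delta^2
 =\frac{r^2}{\sqrt{r^2+4\delta^4}+2\delta^2}.
\]
Hence $\mu_i\to\sigma_i$ as $\delta\to\infty$, while $\nu_i\to\infty$. If
$\delta^2\ge s_1$, then $\nu_i\ge\sigma_i$ and $\delta^2\ge r$. The last fraction
is then at most $r/(\sqrt5+2)\le(\sqrt5-2)\sigma_i$, so
$(3-\sqrt5)\sigma_i\le\mu_i\le\sigma_i\le\nu_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Combine Theorem~\ref{bounds} for $\delta^2=s_1$ with Lemma~\ref{basis}. For
$S=\operatorname{diag}(1,\lambda)$ with $\lambda\le1$, take $\bv_1,\bv_2$ to be the
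canonical basis $\mathbf e_1,\mathbf e_2$. Then $\delta=1$, formula \eqref{J} gives
the stated matrix, and $\gamma_{\min}=1+\lambda\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{two}]
The matrix $J$ is \eqref{J} with $\delta=1$, where $(\bv_1,\bv_2)$ is
$(\mathbf e_1,\mathbf e_2)$ if $\lambda\le1$ and $(\mathbf e_2,-\mathbf e_1)$ if
$\lambda>1$. By Theorem~\ref{exact}, the gap is the least of $2$, $1+\lambda$ and
$3+\lambda-\sqrt{(1-\lambda)^2+4}$. The last expression is at most $1+\lambda$, is
strictly increasing in $\lambda$, and equals $3-\sqrt5$ at $\lambda=0$.
\end{proof}

\begin{remark}
The optimal scaling of \cite[Section 3.1]{LPV} can be read off in the same way. For
$S=\operatorname{diag}(1,\lambda)$ and
$J=\lambda^{-\alpha}\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, we
have $\delta^2=\lambda^{1-2\alpha}$. By Theorem~\ref{exact}, as $\lambda\to0$ the
gap tends to $0$ if $\alpha<1/2$, to $3-\sqrt5$ if $\alpha=1/2$, and to $1$ if
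$\alpha>1/2$.
\end{remark}

\section{Conclusions}\label{concl}

Although the sampler of \cite{LPV} is not a Gaussian process, its first two moments
determine its spectral gap. The reason is that the perturbation conserves $V$ while
the gradient drift decreases it, so multiplication by a nonnegative power of $V$
preserves positive supersolutions. Lemma~\ref{mp} uses the pairwise matching only
through \eqref{super}. It therefore applies to any skew-symmetric $J$, and to
several independent Stratonovich noises, once a quadratic form satisfying
\eqref{super} is found. The proof does rely on the generator preserving polynomials
of each degree, and it does not cover non-Gaussian targets.

\end{document}
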